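\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{\bfseries Memory Prediction Excess Across Lead Times:
A Characterization by Random Sets, Partitions and Packings of the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Memory Prediction Excess (MPE) of a finite-state process is the amount by
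which the observed history raises the probability of guessing the next state.
Its known upper and lower bounds are the same quantity evaluated at lead times
zero and two. We ask which sequences occur when the lead time runs through all
values. For every finite horizon $N$ we give an exact answer. The successive
losses of accuracy must satisfy Hall-type inequalities with respect to a
stationary random subset of the integers whose points are never forced by its
past. Conversely, every vector meeting this condition is produced by a mixing
Markov chain of order $N$.

Over all lead times together, the closure of the set of loss sequences consists
of the laws of the distance from the origin to the first point of its block in a
stationary random partition of the integers. After multiplication by any factor
below $1-1/q$, each such sequence is realized by an ergodic process with $q$
states, and this threshold is sharp. Prediction accuracy is therefore subject to
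arithmetic constraints that mutual information does not have. For example, let
$D$ be a finite set of lead times containing zero. A process can lose accuracy
$t$ at each lead time in $D$, and none elsewhere, if and only if $t$ is less than
the packing density of $D$. The elementary inequalities overestimate the feasible
region by a factor of order $\sqrt N$, and recognizing feasible vectors is
NP-hard even for binary processes.
\end{abstract}

\tableofcontents

\section{INTRODUCTION}

A history becomes less useful as the moment to be predicted moves away from it.
The curve that records this decline is a standard summary of the memory of a
stochastic process. The shapes available to the curve depend on how predictions
are scored.

Under squared error, the Wold decomposition gives the linear prediction error at
every horizon, and Patton and Timmermann \cite{PT} turn monotonicity across
horizons into tests of forecast optimality. Under logarithmic loss, the curve is
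the mutual information between the history and a later state. It was studied by
DelSole \cite{DS} and recently by Catt \cite{Catt}, who calls it the
forecastability profile and lists bounds for other losses among the open
directions.

A third score is the probability of guessing the state exactly. Its use as a
measure of dependence goes back at least to Goodman and Kruskal \cite{GK}. Its
relation to entropy was determined by Feder and Merhav \cite{FM}, and universal
prediction from delayed observations was studied by Weinberger and Ordentlich
\cite{WO}. Jiang \cite{J} uses this score to define the Memory Prediction Excess
\[
\Delta_n^{\mathrm{mem}}
=\EE\Bigl[\max_a\PP(X_{n+1}=a\mid X_1^n)\Bigr]-U_n,
\qquad U_n=\max_a\PP(X_{n+1}=a).
\]
Proposition~3.1 of \cite{J} bounds it above by $1-U_n$, which is the excess of an
observer who also sees $X_{n+1}$. Proposition~4.3 of \cite{J} bounds it below by
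the excess of an observer who has not yet seen $X_n$.

The upper bound, the MPE and the lower bound are thus the first three terms of
one sequence, indexed by the lead time. This raises the question studied here:
\emph{which sequences arise in this way?} Monotonicity is necessary. So is the
familiar bound obtained by feeding a predictor its own guess: one more step of
delay costs at most the one-step error probability. We know of no earlier work
that asks whether these conditions suffice. They do not. If $\alpha_d$ denotes the
optimal accuracy $d$ steps ahead, then every stationary finite-state process
satisfies
\begin{equation}\label{eq:first}
5\alpha_1-3\alpha_2+3\alpha_3-3\alpha_4\le 3,
\end{equation}
and the reason is that $\{0,1,3\}$ does not tile the integers. We determine all
constraints of this kind.

Two bodies of earlier work enter the answer. The first concerns selecting a point
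from a random set. The possible laws of such a selection are described by
Hall-type inequalities \cite{Ar} and are mixtures of priority rules, by Edmonds'
greedy theorem \cite{Ed}. The same structure underlies Border's theorem on
auctions \cite{Bo}. The second concerns packings and coverings of $\Z$ by
translates of a finite set \cite{Ne,We,ST,FKS}. Our contribution is the inequality
that ties prediction to these subjects (Theorem~\ref{thm:hall}), together with
the constructions showing that it is the complete constraint
(Theorems~\ref{thm:finite}--\ref{thm:closure}).

Section~\ref{sec:def} defines the lead-time profile and the candidate region.
Section~\ref{sec:basic} shows that every profile lies in this region and
decomposes its members into priority rules. Section~\ref{sec:real} proves the
converse statements, first for Markov chains at a finite horizon and then for all
lead times. Section~\ref{sec:arith} derives the arithmetic consequences and
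compares them with the behavior of mutual information.

\section{DEFINITION OF THE LEAD-TIME PROFILE}\label{sec:def}

This section introduces the two objects to be compared: the profile of a process,
and the sequences supported by a random set. Except in
Remark~\ref{rem:nonstat}, a \emph{process} is a stationary sequence
$(X_n)_{n\in\Z}$ with values in a finite set $\A$.

\subsection{The MPE at a Given Lead Time}

Write $\G_t=\sigma(X_s:s\le t)$ and $U=\max_a\PP(X_0=a)$. For $d\in\N=\{0,1,\dots\}$,
the optimal accuracy at lead time $d$ is
\[
\alpha_d=\EE\Bigl[\max_{a\in\A}\PP(X_d=a\mid\G_0)\Bigr].
\]
In particular $\alpha_0=1$.

\begin{definition}[Lead-time profile and decrements]
The \textbf{lead-time profile} of $X$ is the sequence $\Delta^{(d)}=\alpha_d-U$,
$d\in\N$. Its \textbf{decrements} are
\[
c_d=\Delta^{(d)}-\Delta^{(d+1)}=\alpha_d-\alpha_{d+1}.
\]
\end{definition}

By stationarity and martingale convergence,
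$\Delta_n^{\mathrm{mem}}\to\Delta^{(1)}$. The upper bound of \cite{J} equals
$\Delta^{(0)}$, and the lower bound converges to $\Delta^{(2)}$. Hence $c_0$ and
$c_1$ are the limiting slacks in those two bounds. Note that $c_0$ is also the
optimal one-step error probability.

\subsection{Sequences Supported by a Random Set}

For a sequence $c$ and a set $D\subset\N$, put $c(D)=\sum_{d\in D}c_d$. Let
$c^{<N}$ be $c$ with its entries of index at least $N$ replaced by zero. Vectors
$(c_0,\dots,c_{N-1})$ are regarded as sequences by appending zeros. A random set
$R\subset\Z$ is \emph{stationary} if its law is translation invariant, and its
\emph{intensity} is $\PP(0\in R)$.

\begin{definition}[Supported sequences]
A stationary random set $R$ \textbf{supports} a nonnegative sequence $c$ if
\begin{equation}\label{eq:support}
c_0=\PP(0\in R),\qquad
c(D)\le\PP(0\in R+D)\quad\text{for all finite }D\subset\N .
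\end{equation}
We write $\cP$ for the set of sequences supported by some $R$. We call $R$
\textbf{$N$-unforced} if $\PP\bigl(0\in R\mid R\cap[-N+1,-1]\bigr)<1$ almost surely.
\end{definition}

For a finite set $D$ with $0\in D\subset\N$, a set $S\subset\Z$ is a
\emph{$D$-packing} if the translates $s+D$, $s\in S$, are disjoint.

\begin{proposition}[Elementary properties of $\cP$]\label{prop:P}\leavevmode
\begin{enumerate}
\item[(i)] The set $\cP$ is convex, contains $0$, and is closed under pointwise
limits and under $c\mapsto c^{<N}$. Its members satisfy
\begin{equation}\label{eq:elem}
0\le c_d\le c_0,\qquad \sum_d c_d\le1 .
\end{equation}
\item[(ii)] If there is a stationary $D$-packing of intensity $t$, then $\cP$
contains every $c$ with $c_0\le t$ and $0\le c\le c_0\one_D$. There is always such
a packing with $t\ge|D|^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The conditions \eqref{eq:support} are linear in $c$ and the law of $R$, and each
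involves finitely many sites. The stationary laws on $\{0,1\}^\Z$ form a compact
convex set. This gives convexity and closedness, and the rest of (i) is immediate.

For (ii), thin the packing independently to a packing $R$ of intensity $c_0$. The
events $\{-d\in R\}$, $d\in D$, are disjoint. Hence
$\PP(0\in R+D')\ge c_0|D'\cap D|\ge c(D')$ for every finite $D'$. To obtain a
packing, give the integers independent uniform labels in $[0,1]$, and keep $r$ if
it has the smallest label in $r+(D-D)$. The intensity is $1/|D-D|\ge|D|^{-2}$.
\end{proof}

\section{BASIC PROPERTIES OF THE LEAD-TIME PROFILE}\label{sec:basic}

We first show that the decrements of a process are supported by the set of times
at which its one-step predictor fails. We then describe all vectors supported by
a given random set.

\subsection{The Error-Set Inequality}

Let $\widehat X_t$ maximize $\PP(X_t=a\mid\G_{t-1})$ over $a$, with ties broken by
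a fixed order on $\A$. The \emph{error set} of $X$ is the stationary random set
$R=\{t:X_t\ne\widehat X_t\}$. Since $R\cap(-\infty,t-1]$ is $\G_{t-1}$-measurable and
\begin{equation}\label{eq:unforced}
\PP(t\notin R\mid\G_{t-1})\ge1/|\A|,
\end{equation}
the error set is $N$-unforced for every $N$.

\begin{theorem}[Error-set inequality]\label{thm:hall}
The decrements of a process are supported by its error set.
\end{theorem}

\begin{proof}
The identity $c_0=\PP(0\in R)$ holds by definition. For $t\le0$ put
\[
V_t=\max_a\PP(X_0=a\mid\G_t).
\]
As a maximum of finitely many martingales, $V$ is a submartingale. Moreover
$V_0=1$ and $c_d=\EE[V_{-d}-V_{-d-1}]\ge0$. Fix a finite nonempty $D\subset\N$. Let
$T=\min\bigl(R\cap(-D)\bigr)$, with $T=\infty$ if this set is empty. Then $T$ is a
stopping time and $\{T<\infty\}=\{0\in R+D\}$.

\paragraph{Step 1: The gain from one observation.}
Fix $t\le0$ and $B\in\G_{t-1}$. Let $g=g(\dots,X_{t-1},X_t)$ be an optimal guess of
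$X_0$ given $\G_t$. The guess $g'=g(\dots,X_{t-1},\widehat X_t)$ is
$\G_{t-1}$-measurable and agrees with $g$ when $t\notin R$. Therefore
\[
\EE[V_t;\,B,\ t\notin R]=\PP(X_0=g,\ B,\ t\notin R)
\le\PP(X_0=g',\ B)\le\EE[V_{t-1};\,B].
\]
Rearranging gives
\begin{equation}\label{eq:onestep}
\EE[V_t-V_{t-1};\,B]\le\EE[V_t;\,B,\ t\in R].
\end{equation}

\paragraph{Step 2: Gains up to time $T$.}
For $t\in-D$, apply \eqref{eq:onestep} with $B=\{T\ge t\}\in\G_{t-1}$. Since
$B\cap\{t\in R\}=\{T=t\}$, summation yields
\[
\sum_{t\in-D}\EE[V_t-V_{t-1};\,T\ge t]\le\EE[V_T;\,T<\infty].
\]

\paragraph{Step 3: Gains after time $T$.}
For every $t\le0$ we have $\{T<t\}\in\G_{t-1}$, so
$\EE[V_t-V_{t-1};\,T<t]\ge0$. We may therefore enlarge the range of summation
and telescope:
\[
\sum_{t\in-D}\EE[V_t-V_{t-1};\,T<t]
\le\sum_{t=-\max D}^{0}\EE[V_t-V_{t-1};\,T<t]
=\EE[1-V_T;\,T<\infty].
\]
Adding the bounds of Steps 2 and 3 gives $c(D)\le\PP(T<\infty)$.
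\end{proof}

\begin{remark}[Nonstationary processes]\label{rem:nonstat}
For an arbitrary finite-state sequence $(X_n)_{n\ge1}$, as in \cite{J}, let
$c_{n,d}$ be the gain in optimal accuracy for $X_n$ when the history $X_1^{n-d-1}$
is extended to $X_1^{n-d}$. The same proof gives $c_{n,0}=\PP(n\in R)$ and
$\sum_{d\in D}c_{n,d}\le\PP(n\in R+D)$ for $n>\max D$. Weak limit points of the
Ces\`aro averages of the laws of $R-n$ are stationary, and they are $N$-unforced
by \eqref{eq:unforced}. So every limit point of the time-averaged decrements obeys
the same constraints as in the stationary case.
\end{remark}

\subsection{Decomposition into Priority Rules}

Fix $N\ge1$. A \emph{priority list} is a sequence $\pi=(d_1,\dots,d_r)$ of distinct
elements of $\{0,\dots,N-1\}$ with $d_1=0$. Given a set $R$ and $n\in\Z$, let
$\tau_n^\pi$ be the first entry $d$ of $\pi$ with $n-d\in R$. Put
$\tau_n^\pi=\infty$ if there is none. Thus $\tau_n^\pi=0$ exactly when $n\in R$.

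If $R$ is stationary, it supports the vector $c^\pi_d=\PP(\tau_0^\pi=d)$, because
$\tau_0^\pi\in D$ implies $0\in R+D$. The following converse is an instance of
Edmonds' theorem \cite{Ed}, and we include its short proof.

\begin{proposition}[Priority decomposition]\label{prop:priority}
If $R$ supports $c=(c_0,\dots,c_{N-1})$, then $c=\sum_\pi\mu(\pi)c^\pi$ for some
probability distribution $\mu$ on priority lists.
\end{proposition}

\begin{proof}
By the separation theorem, it suffices to find for each $w\in\mathbb R^N$ a list
with $w\cdot c\le w\cdot c^\pi$. All the vectors concerned have the same entry
$c_0$. We may therefore assume that $w_0$ is positive and exceeds every other
entry of $w$. Let $\pi=(d_1,\dots,d_r)$ list the indices of positive weight in order
of decreasing weight. Put $D_j=\{d_1,\dots,d_j\}$ and $w_{d_{r+1}}=0$. Since
$c(D_j)\le\PP(0\in R+D_j)=c^\pi(D_j)$, summation by parts gives
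\[
w\cdot c\le\sum_{j=1}^r(w_{d_j}-w_{d_{j+1}})\,c(D_j)
\le\sum_{j=1}^r(w_{d_j}-w_{d_{j+1}})\,c^\pi(D_j)=w\cdot c^\pi .\qedhere
\]
\end{proof}

\begin{remark}[Age processes]\label{rem:age}
Call a stationary sequence $(\tau_n)$ in $\N\cup\{\infty\}$ an \emph{age process} if
$\tau_n=d<\infty$ implies $\tau_{n-d}=0$. Its \emph{blocks} are the disjoint sets
$\{n:n-\tau_n=r\}$, where $\tau_r=0$. The least element of such a block is $r$.
Draw one list $\pi$ from $\mu$, independently of $R$. Then $\tau^\pi$ is an age
process with values in $\{0,\dots,N-1,\infty\}$, and $\PP(\tau^\pi_0=d)=c_d$ for $d<N$.
\end{remark}

\section{REALIZATION OF LEAD-TIME PROFILES}\label{sec:real}

We now prove that Theorem~\ref{thm:hall} is the only restriction. Both
constructions place a fresh random label at the first point of each block and
repeat it on the rest of the block.

\subsection{Exact Characterization at a Finite Horizon}

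The first construction must cope with the fact that the predictor does not know
the future of $R$. Priority rules solve this problem. Under such a rule, only one
of the labels already seen can appear at the target time.

\begin{theorem}[Finite-horizon characterization]\label{thm:finite}
Let $N\ge1$. For a nonnegative vector $c=(c_0,\dots,c_{N-1})$, the following are
equivalent:
\begin{enumerate}
\item[(i)] $c$ consists of the first $N$ decrements of a process;
\item[(ii)] $c$ is supported by an $N$-unforced stationary random set;
\item[(iii)] $c$ consists of the first $N$ decrements of a mixing finite-state
Markov chain of order $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Theorem~\ref{thm:hall} and \eqref{eq:unforced} show that
(i) implies (ii). Assume (ii). If $c_0=0$, then $c=0$ and a constant process works.
So let $c_0>0$.

\paragraph{Step 1: Making the random set Markov.}
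Condition (ii) involves only the law of $R\cap[-N+1,0]$. Replace the indicator of
$R$ by the stationary Markov chain of order $N-1$ with the same law on $N$
consecutive sites. There are finitely many contexts, so for some $\varepsilon>0$,
\begin{equation}\label{eq:eps}
\PP\bigl(t\notin R\mid R\cap(-\infty,t-1]\bigr)\ge\varepsilon
\quad\text{almost surely}.
\end{equation}
The all-zero context can be reached from every context and can follow itself.
Hence the chain is mixing. Since $c_0>0$, the set $R$ is almost surely unbounded
below.

\paragraph{Step 2: Definition of the process.}
Take $\mu$ from Proposition~\ref{prop:priority} and an integer
$Q\ge\varepsilon^{-N}$. Let the marks $Y_n=(Z_n,\Pi_n)$ be i.i.d.\ and independent of
$R$, with $Z_n$ uniform on $\{1,\dots,Q\}$ and $\Pi_n$ of law $\mu$. Let
$\pi_n=\Pi_r$, where $r$ is the largest point of $R$ with $r\le n-N$. Define
\[
\tau_n=\tau_n^{\pi_n},\qquad X_n=(\pi_n,\ \tau_n,\ Y_{n-\tau_n}),
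\]
where the last coordinate is a blank if $\tau_n=\infty$. Given $R$, the list $\pi_0$
has law $\mu$. Therefore
\begin{equation}\label{eq:tau}
\PP(\tau_0=d)=c_d\qquad(0\le d<N).
\end{equation}
The state $X_n$ shows whether $n\in R$, and if so it shows $Y_n$. Thus $\G_t$ is
generated by $R\cap(-\infty,t]$ and the marks of the points of this set.

\paragraph{Step 3: The Markov property.}
The states $X_{n-N},\dots,X_{n-1}$ determine $R\cap[n-N,n-1]$, the marks on this
set, and $\pi_{n-1}$. They also determine $\pi_n$, which equals $\Pi_{n-N}$ if
$n-N\in R$ and $\pi_{n-1}$ otherwise. The state $X_n$ is a function of these data
and of the pair $(\one_{\{n\in R\}},Y_n)$. The conditional law of that pair given
$\G_{n-1}$ depends only on $R\cap[n-N+1,n-1]$. So $X$ is Markov of order $N$. It is
mixing because it is a factor of a product of two mixing processes.

\paragraph{Step 4: The optimal guess.}
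Fix $1\le d\le N$. The list $\pi_d$ is $\G_0$-measurable. Let $x^*$ be the value
that $X_d$ would take if the points of $R\cap[1,d]$ were deleted. This value is
$\G_0$-measurable, and its second coordinate is at least $d$.

If $\tau_d\ge d$, the deletion does not change the outcome of the priority rule,
so $X_d=x^*$. If $\tau_d<d$, the second coordinates of $X_d$ and $x^*$ differ. Hence
\[
\{X_d=x^*\}=\{\tau_d\ge d\}.
\]
This event contains $\{R\cap[1,d]=\emptyset\}$. By \eqref{eq:eps}, its conditional
probability given $\G_0$ is at least $\varepsilon^d\ge1/Q$.

Every other possible value of $X_d$ has a second coordinate $j<d$ and specifies
$Z_{d-j}$. Since $d-j\ge1$, this label is uniform and independent of $\G_0$. Such a
value therefore has conditional probability at most $1/Q$. So $x^*$ is an optimal
guess, and $\alpha_d=\PP(\tau_0\ge d)$. This also holds for $d=0$. By
\eqref{eq:tau}, the first $N$ decrements of $X$ are $c_0,\dots,c_{N-1}$.
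\end{proof}

\begin{remark}[The Markov order must grow linearly]
Put $e_d=1-\alpha_d$. In a chain of order $m$, an optimal guess of $X_{2d}$ at time
$d$ uses only $X_{d-m+1},\dots,X_d$. Replacing these states by their best guesses at
time $0$ gives $e_{2d}\le(m+1)e_d$. Now take $D=\{0\}\cup\{d,\dots,2d-1\}$. The
decrements $t\one_D$ occur for small $t>0$, by Theorem~\ref{thm:packing} below, and
they have $e_{2d}=(d+1)e_d$. Hence the order in (iii) cannot be reduced below
$\lfloor N/2\rfloor$.
\end{remark}

\subsection{All Lead Times on a Fixed State Space}

The preceding construction controls finitely many decrements and may need many
states. We next prescribe the entire profile on a given state space. For this we
arrange the blocks by a rule of zero entropy.

\begin{theorem}[Realization with $q$ states]\label{thm:q}
Let $c\in\cP$, $q\ge2$ and $0\le\lambda<1-1/q$. There is an ergodic process with at
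most $q$ states such that
\[
\Delta^{(d)}=\lambda\sum_{j\ge d}c_j\qquad\text{for all }d\ge0 .
\]
The threshold $1-1/q$ cannot be increased.
\end{theorem}

\begin{proof}
Sharpness follows from \eqref{eq:unforced}, because $\one_{\{0\}}$ is supported by
$R=\Z$. For the construction we may assume $c_0>0$ and $\lambda>0$.

A \emph{template} of length $\ell$ is a family of disjoint nonempty subsets of
$\{0,\dots,\ell-1\}$, again called blocks. Its \emph{vector} $v$ is given by
\[
v_d=\ell^{-1}\,\#\{\text{blocks }B:\ \min B+d\in B\}.
\]
Let $\mathcal T$ be the set of countable convex combinations of template vectors.
It contains $0$ and is closed under countable convex combinations. Steps 1 and 2
show that $\theta c\in\mathcal T$ for all $0<\theta<1$.

\paragraph{Step 1: Sequences with finite support.}
Suppose $c=c^{<N}$, and take the age process of Remark~\ref{rem:age}. Its blocks
with least element in $[0,m)$ form a random template of length $m+N$. The expected
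number of these blocks that contain their least element plus $d$ is
$\sum_{r=0}^{m-1}\PP(\tau_{r+d}=d)=mc_d$. So $\frac m{m+N}c\in\mathcal T$ for every
$m$, which proves the claim for such $c$.

\paragraph{Step 2: General sequences.}
Let $\mathcal S$ be the set of countable convex combinations of finitely supported
members of $\cP$. By Step 1, $\theta\mathcal S\subset\mathcal T$ for all $0<\theta<1$.
It therefore suffices to prove $\theta c\in\mathcal S$ for all $0<\theta<1$.

Choose $K\ge1$ with $\sum_{d\ge K}c_d\le c_0/2$, and put $\eta=(K+1)^{-2}$. For
$d\ge K$, apply Proposition~\ref{prop:P}(ii) with $D=\{0,\dots,K-1\}\cup\{d\}$. It shows
that $\eta c^{<K}$ and $\eta(c^{<K}+c_0\one_{\{d\}})$ belong to $\cP$. Consequently
$\eta(c^{<K}+w)\in\mathcal S$ whenever $w\ge0$ vanishes below $K$ and has sum at most
$c_0$.

Put $\beta=\min(\theta,1-\theta)$ and
\[
w=c^{<N}-c^{<K}+\frac{\theta}{\beta\eta}\,(c-c^{<N}).
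\]
For large $N\ge K$, the sum of $w$ is at most $c_0$. We then have
\[
\theta c=(\theta-\beta\eta)\,c^{<N}+\beta\cdot\eta(c^{<K}+w).
\]
The coefficients $\theta-\beta\eta$ and $\beta$ are nonnegative with sum at most $1$,
and $0\in\mathcal S$. Hence $\theta c\in\mathcal S$.

\paragraph{Step 3: Concatenating the templates.}
Write $v=\lambda(1-1/q)^{-1}c=\sum_ip_iv^{(i)}$, where $(p_i)$ is a probability
vector and $v^{(i)}$ comes from a template of length $\ell_i$. Divide the circle into
arcs $J_i$ with lengths proportional to $p_i/\ell_i$. Over an irrational rotation,
build the tower of height $\ell_i$ above $J_i$. Its mean height is finite. After
normalization, the column above $J_i$ has mass $p_i$. The tower is ergodic, and it
has entropy zero by Abramov's formula \cite{Do}. Denote its $\sigma$-algebra by
$\mathcal Y$.

Write down template $i$ whenever the orbit climbs column $i$. This gives a
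stationary family of disjoint blocks in $\Z$. Let $\tau_n$ be the distance from $n$
to the least element of its block, with $\tau_n=\infty$ outside all blocks. Then
$\PP(\tau_0=d)=v_d$.

Let $(Z_n)$ be i.i.d.\ uniform on $\{0,\dots,q-1\}$ and independent of $\mathcal Y$.
Set $X_n=Z_{n-\tau_n}$ if $\tau_n<\infty$, and $X_n=0$ otherwise. The process $X$ is
ergodic, being a factor of the product of an ergodic system and a Bernoulli shift.

\paragraph{Step 4: Computing the profile.}
The Abramov--Rokhlin formula for entropy rates \cite{Do} gives
\[
h(X)\le h(X\vee\mathcal Y)=h(\mathcal Y)+h(X\mid\mathcal Y)=h(X\mid\mathcal Y)\le h(X).
\]
It follows that
$H(X_1^d\mid\G_0\vee\mathcal Y)=d\,h(X)=H(X_1^d\mid\G_0)$. So $X_d$ is conditionally
independent of $\mathcal Y$ given $\G_0$, and we may compute $\alpha_d$ by
conditioning on $\G_0\vee\mathcal Y$.

Given this information, $X_d$ is known if $\tau_d\ge d$ and is uniform otherwise.
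Also, $0$ is a most likely state. Hence
\[
\alpha_d=1-(1-1/q)\sum_{j<d}v_j,\qquad U=1-(1-1/q)\sum_{j\ge0}v_j .
\]
Subtracting gives the required profile.
\end{proof}

\subsection{Characterization by Stationary Partitions}

We can now describe the closure of the set of entire profiles, with the static
accuracy $U$ included. In the next statement, the blocks of a partition need not
be intervals and may be unbounded below.

\begin{theorem}[Characterization over all lead times]\label{thm:closure}
Let $\delta=(\delta_d)_{d\ge0}$ be a nonincreasing sequence in $[0,1]$, and put
$c_d=\delta_d-\delta_{d+1}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\delta$ is a pointwise limit of lead-time profiles;
\item[(ii)] $c\in\cP$;
\item[(iii)] there is a stationary random partition of $\Z$ in which, for every
$d\ge0$, the block containing $0$ has least element $-d$ with probability $c_d$;
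\item[(iv)] for every $0\le\lambda<1$, the sequence $\lambda\delta$ is the lead-time
profile of an ergodic process.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i). Theorem~\ref{thm:hall} and the closedness of $\cP$ show
that (i) implies (ii).

\paragraph{Equivalence of (ii) and (iii).}
Under (iii), the set of least elements of blocks supports $c$. Under (ii), apply
Remark~\ref{rem:age} to $c^{<N}$. Take a weak limit point $\tau$, as $N\to\infty$, in
the compact space $(\N\cup\{\infty\})^\Z$. For finite $d$, the events $\{\tau_0=d\}$ and
$\{\tau_d=d,\ \tau_0\ne0\}$ are both open and closed. So $\tau$ is an age process with
$\PP(\tau_0=d)=c_d$ for all $d$. The stationary set $\{n:\tau_n=\infty\}$ is almost
surely empty or unbounded below. Adding it, when nonempty, to the blocks of $\tau$
gives the partition.

\paragraph{From (ii) to (iv).}
Let $\delta_\infty=\lim_d\delta_d$. For large $q$, Theorem~\ref{thm:q} gives an ergodic
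process $X$ with
\[
\alpha_d=1-\lambda(\delta_0-\delta_d),\qquad U=1-\lambda(\delta_0-\delta_\infty).
\]
Put $u=(1-\lambda\delta_0)/U\in(0,1]$. Let $W$ be an independent coding of an
irrational rotation by finitely many arcs, the longest of which has length $u$.
For all but countably many angles, the pair $(X,W)$ is ergodic. Since $W$ has
entropy zero, its past determines its future. So the pair has the same accuracies
$\alpha_d$ as $X$. Its static accuracy is $uU=1-\lambda\delta_0$, and its profile is
therefore $\lambda\delta$.
\end{proof}

\section{ARITHMETIC CONSTRAINTS AND THEIR INFORMATION-THEORETIC CONTEXT}
\label{sec:arith}

The characterization turns questions about prediction into questions about
translates of finite sets. Throughout this section, $D$ is finite and
$0\in D\subset\N$. The \emph{packing density} $\rho(D)$ is the supremum of the upper
densities of $D$-packings. The \emph{covering density} $\kappa(D)$ is the infimum of
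the lower densities of sets $S$ with $S+D=\Z$. Both are attained by periodic sets
\cite{ST}. By the ergodic theorem and a uniform random shift, they are also the
extreme intensities of stationary packings and coverings.

\subsection{Packing and Covering Densities}

We begin with profiles that descend in equal steps at prescribed lead times.

\begin{theorem}[Staircase profiles]\label{thm:packing}
Let $t\ge0$.
\begin{enumerate}
\item[(i)] $t\one_D\in\cP$ if and only if $t\le\rho(D)$. In particular,
$\one_D/|D|\in\cP$ if and only if $D$ tiles $\Z$ by translations.
\item[(ii)] If $t<\rho(D)$, some ergodic process has decrements $t\one_D$. It can be
taken binary if $t<\rho(D)/2$. If $t\ge\rho(D)$, no process has $c_d=t$ for all
$d\in D$.
\item[(iii)] $\min\{c_0:\ c\in\cP,\ c(D)=1\}=\kappa(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $R$ supports a sequence equal to $t$ on $D$. Then
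\[
t|D|\le\PP(0\in R+D)\le\sum_{d\in D}\PP(-d\in R)=t|D| .
\]
So the events $\{-d\in R\}$, $d\in D$, are almost surely disjoint. By stationarity,
$R$ is a $D$-packing of intensity $t$. Together with Proposition~\ref{prop:P}(ii),
this proves (i).

The existence statements in (ii) follow from Theorem~\ref{thm:q} applied to
$\rho(D)\one_D$. For the last statement, let $R$ be the error set of a process with
$c_d=t$ on $D$, and let $m=\max D$. We have just seen that $R$ is a packing. By
\eqref{eq:unforced}, it misses $[-m,m]$ with positive probability. Take an
independent set $S$ that contains each integer independently with probability
$1/2$. Add to $R$ every $n$ for which $[n-m,n+m]$ misses $R$ and meets $S$ exactly in
$n$. The result is a stationary packing of intensity greater than $t$. Hence
$t<\rho(D)$.

For (iii), the condition $c(D)=1$ forces $R+D=\Z$ almost surely, so
$c_0\ge\kappa(D)$. Conversely, take an optimal stationary covering and a priority
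list $\pi$ that enumerates $D$. Then $c^\pi(D)=1$ and $c_0^\pi=\kappa(D)$.
\end{proof}

Thus the explicit formulas of \cite{FKS} for three-point sets are sharp bounds on
prediction accuracy. The constraints are not confined to staircases, as the next
result shows.

\begin{corollary}[A non-elementary inequality]\label{cor:013}
Every $c\in\cP$ satisfies $3(c_1+c_3)\le1+2c_0$. In particular, every process
satisfies \eqref{eq:first}.
\end{corollary}

\begin{proof}
Let $R$ support $c$, and let $D=\{0,1,3\}$. Assign each point of $R+D$ to the
smallest $r\in R$ whose translate contains it. Suppose $r$ lies at distance $g$
from its predecessor in $R$. If $g\le3$, then $g\in D-D$, so at most two points are
assigned to $r$. If $g\ge4$, at most three are. In both cases the number is at most
$(5+g)/3$. Summing over a long interval and taking expectations gives
$\PP(0\in R+D)\le(5c_0+1)/3$. Now apply \eqref{eq:support}.
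\end{proof}

Equality holds at $\frac14\one_{\{0,1,3\}}\in\cP$. The vector
$\frac13\one_{\{0,1,3\}}$ satisfies \eqref{eq:elem} but violates the corollary.

\subsection{The Gap Left by the Elementary Inequalities}

Let $\mathcal N_N$ be the set of vectors of length $N$ that satisfy \eqref{eq:elem}.
Let $\lambda_N$ be the largest $\lambda$ with $\lambda\mathcal N_N\subset\cP$.

\begin{corollary}[Size of the gap]
We have
\[
\lambda_N=\min\bigl\{|D|\rho(D):\ 0\in D\subset\{0,\dots,N-1\}\bigr\}.
\]
Moreover, $\lambda_N=1$ exactly when $N\le3$, and
$N^{-1/2}\le\lambda_N\le(2+o(1))N^{-1/2}$.
\end{corollary}

\begin{proof}
Decomposing a vector into its level sets shows that $\mathcal N_N$ is the convex
hull of $0$ and the vectors $\one_D/|D|$. Theorem~\ref{thm:packing}(i) then gives the
formula. For $N\le3$, every admissible $D$ tiles $\Z$. For $N\ge4$,
Corollary~\ref{cor:013} gives $\lambda_N<1$.

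The estimates follow from standard packing bounds (compare \cite{We}). We have
$\rho(D)\ge|D|^{-2}$ by Proposition~\ref{prop:P}, and $\rho(D)\ge1/N$ because $N\Z$ is
a packing. Their geometric mean gives the lower bound. For the upper bound, let
$s=\lfloor\sqrt N\rfloor$ and
\[
D=\{0,1,\dots,s-1\}\cup\{s,2s,\dots,(s-1)s\}.
\]
Then $|D|=2s-1$, and $D-D$ contains $1,\dots,s(s-1)$. Hence
$\rho(D)\le1/(s^2-s+1)$.
\end{proof}

\subsection{Hardness of Recognizing a Profile}

Theorem~\ref{thm:finite}(ii) is a finite condition, but it involves a probability
distribution on $2^N$ words. Unless $\mathrm P=\mathrm{NP}$, no efficiently checkable
condition can replace it. The proof encodes a graph by differences of integers, an
idea used for circulant graphs in \cite{CGV}.

\begin{theorem}[NP-hardness]
It is NP-hard to decide whether a rational vector $(c_0,\dots,c_{N-1})$ consists of
the first $N$ decrements of a process. This remains true if the number of states
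is bounded by any fixed $q\ge2$.
\end{theorem}

\begin{proof}
Given a graph $G$ on $\{1,\dots,n\}$ with clique number $\omega$, and a positive
integer $k$, it is NP-hard to distinguish $\omega\le k$ from $\omega\ge17k$
\cite{FGLSS,AS}. We construct in polynomial time an integer $u=n^{O(1)}$ and a set
$D\subset[0,7u^4)$ with
\begin{equation}\label{eq:gap}
\frac{\omega}{8u^4}\le\rho(D)\le\frac{\omega}{u^4}.
\end{equation}
This suffices. Take $t=k/u^4$ and the vector $t\one_D$ of length $7u^4$. By
Theorem~\ref{thm:packing}(ii), it is realized by no process if $\omega\le k$, and by a
binary process if $\omega\ge17k$.

\paragraph{Step 1: Encoding the graph.}
Put $s_v=v+Kv^2+K^2v^3$ with $K=4n^2$. A sum of three such numbers determines the
first three power sums of the indices, and hence the multiset of indices. Let
$B=\{|s_v-s_w|:vw\text{ is an edge}\}$.

We claim that a set $S\subset\Z$ whose positive differences all lie in $B$ has at
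most $\omega$ elements. Translate $S$ so that $0\in S$. Each other element is
$s_v-s_w$ for an ordered edge $(v,w)$. For two such elements, with ordered edges
$(v,w)\ne(v',w')$, there is an edge $xy$ with $\{v,w',y\}=\{w,v',x\}$ as multisets.
If $v\ne v'$ and $w\ne w'$, then neither $v$ nor $w'$ can be matched with $w$ or $v'$,
which is impossible. So the two ordered edges agree in one coordinate. Cancelling
it shows that their other coordinates are $x$ and $y$, which are adjacent. Distinct
ordered pairs that pairwise agree in a coordinate all agree in the same coordinate.
The vertices involved therefore form a clique of size $|S|$.

\paragraph{Step 2: A set with prescribed differences.}
Let $u=s_n+1$, so that $B\subset[1,u)$. Put $y_j=2u^4+3u^2j$ and $D=D_1\cup D_2\cup D_3$,
where
\begin{gather*}
D_1=\{iu:0\le i\le u\},\qquad D_2=\{j(u+1):u\le j\le u^3\},\\
D_3=\{y_j,\ y_j+j:\ 1\le j<u(u+1),\ j\notin B\}.
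\end{gather*}
Then $\max D<7u^4$. Apart from the displayed pairs in $D_3$, distinct points of $D$
are at distance at least $u$. Hence $D-D$ misses $B$.

If $u(u+1)\le x\le u^4$, choose $0\le i\le u$ such that $u+1$ divides $x+iu$. Then
$x+iu\in D_2$, so $x\in D_2-D_1$. The smaller differences come from $D_3$. Thus $D-D$
contains every integer of $[1,u^4]$ outside $B$.

\paragraph{Step 3: The packing density.}
Among $u^4$ consecutive integers, the points of a $D$-packing have all their positive
differences in $B$. By Step 1 there are at most $\omega$ of them. Conversely, if $C$
is a clique, then $\{s_v:v\in C\}+8u^4\Z$ is a $D$-packing. This proves
\eqref{eq:gap}.
\end{proof}

\subsection{Relation to Information-Theoretic Quantities}

The MPE is presented in \cite{J} as a complement to mutual information. Lead times
give a precise sense in which the two differ. Let $I_d=I(X_d;\G_0)$ be the profile
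studied in \cite{DS,Catt}, taken with the full history. We record the following
elementary fact for comparison.

\begin{proposition}[Information profiles have only elementary constraints]
A vector $(\gamma_0,\dots,\gamma_{N-1})$ equals $(I_d-I_{d+1})_{d<N}$ for some process
if and only if $0\le\gamma_d\le\gamma_0$ for all $d<N$.
\end{proposition}

\begin{proof}
We have $I_d-I_{d+1}=I(X_d;X_0\mid\G_{-1})$. This lies between $0$ and
$H(X_0\mid\G_{-1})=I_0-I_1$. Conversely, write $\gamma=\sum_jt_j\one_{D_j}$ as a finite
sum with $t_j\ge0$ and $0\in D_j$. Take independent finite-valued i.i.d.\ sequences
$Z^j$ with $H(Z_0^j)=t_j$, and put $X_n=(Z^j_{n-d})_{j,\ d\in D_j}$. Then
$I_d=\sum_jt_j\,|D_j\cap[d,\infty)|$.
\end{proof}

For example, let $Z$ consist of independent fair bits and let
$X_n=(Z_{n-d})_{d\in D}$. The normalized information $I_d/\log|\A|$ falls from $1$ to
$0$ in equal steps located at $D$, whatever the set $D$. By
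Theorems~\ref{thm:closure} and~\ref{thm:packing}, MPE profiles can approach this same
curve if and only if $D$ tiles the integers.

\begin{remark}[What is not determined here]
Theorem~\ref{thm:finite} is exact when the number of states is unrestricted. For a
fixed number $q$ of states, we have shown only that the set of decrement sequences
lies inside $\cP$ and contains $\lambda\cP$ for every $\lambda<1-1/q$. Over infinitely
many lead times, Theorem~\ref{thm:closure} realizes $\lambda\delta$ for every
$\lambda<1$, but does not decide in general whether $\delta$ itself occurs.
Theorem~\ref{thm:packing}(ii) shows that it need not.
\end{remark}

\end{document}
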